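\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{{\sf A}}
\newcommand{\E}{{\sf E}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\alw}{\Box}
\newcommand{\ev}{\Diamond}
\newcommand{\until}{\mathbin{\mathcal U}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\col}{\mathrm{col}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\pend}{\mathrm{pend}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\rep}{\mathrm{rep}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Number of Auxiliary Propositions\\ in Hilbert-Style Proofs for CTL$^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}

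\begin{document}
\maketitle

\begin{abstract}
Deductive methods for branching-time logics represent automata by fresh propositions, defined by initial and step clauses. We determine how many such propositions must be introduced along a branch of a Hilbert-style proof of a valid CTL$^*$ formula of length $n$. If step clauses are imposed on all paths, as in the auxiliary atoms rule of Reynolds, the worst case is $2^{\Theta(n)}$. If they may also be imposed along selected paths, it is $\Theta(n)$. The upper bounds hold for Stirling's calculus with one limit closure axiom. The lower bounds hold for every finite set of validity-preserving schematic rules and for proofs of any length. For a suitable finite calculus we also give formulae that have proofs of quadratic size with both kinds of definition, but only proofs of exponential size with the first kind alone.
\end{abstract}

\section{Introduction}

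Auxiliary propositions are the means by which automata enter temporal deduction. Clausal resolution for branching time \cite{BF99} works on a normal form, {\sf BNF}, that consists of initial, step and sometime clauses. Bolotov \cite{Bol22} proposed writing B\"uchi tree automata in this form, with new propositions for their states, in order to bring more specifications within reach of deduction. A distinctive feature of {\sf BNF} is that it has two kinds of step clause. An $\A$ step clause constrains all successors. An $\E$ step clause constrains a selected direction, named by an index, and limit closure turns repeated steps into a path. We ask how much of an automaton a proof has to write down, and whether the second kind of clause makes a difference.

We study this for CTL$^*$, which contains the logics CTL, ECTL and ECTL$^+$ discussed in \cite{Bol22}. Stirling \cite{Sti92} axiomatised it over structures that need not be limit closed. For the standard semantics, Reynolds \cite{Rey01} added a limit closure axiom and an auxiliary atoms rule, by which fresh propositions record the run of a deterministic automaton on all paths. Later work includes a Hilbert system for a fragment \cite{LL12}, satisfiability games \cite{FLL13} and a cyclic calculus \cite{ALM23}. The 2EXPTIME-hardness of the logic \cite{VS85} forces some proofs to be long, but a long proof may use few propositions. We know of no earlier quantitative lower bound on their number.

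We consider two rules. The $\A$-rule is the auxiliary atoms rule, with states allowed to be coded in binary. The $\E$-rule imposes step clauses along selected paths, and is suggested by the indexed clauses of {\sf BNF}. The \emph{cost} of a proof is the largest number of propositions introduced on one of its branches. We prove the following.
\begin{itemize}
\item Over Stirling's calculus with one limit closure axiom, a valid formula with $n$ subformulae has a proof of cost at most $4^n$ with the $\A$-rule, and a proof of cost at most $2n+1$ with both rules (Theorem~\ref{th:upper}).
\item Over any finite set of validity-preserving schematic rules, some valid formulae of length $O(n)$ need cost $n/2-O(1)$ with both rules (Theorem~\ref{th:linear}), and others need cost $\Omega(2^n)$ with the $\A$-rule alone (Theorem~\ref{th:exp}).
\item Over a suitable finite calculus, the latter formulae have proofs of size $O(n^2)$ with both rules (Theorem~\ref{th:size}).
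\end{itemize}
Thus a calculus in the style of Reynolds must record, in the worst case, an automaton with doubly exponentially many states, whichever finitely many schemata are added to it. Step clauses along selected paths remove this need.

The two rules are analogues of history and prophecy variables \cite{AL91}. Our completeness proof uses the tableau automaton \cite{VW94}, breakpoints \cite{MH84}, and the ordering of sets of runs by age known from determinisation \cite{Saf88,Pit07}. The exponential bound combines two ideas: the list-and-query languages that make determinisation expensive \cite{KV05}, and the inability of an automaton to steer towards a distant target, which underlies the undefinability of choice on trees \cite{GS83,CL07}. The proofs rely on two published results, stated as Facts~\ref{f:kamp} and~\ref{f:stirling}.

In \S\ref{s:notation} we fix the semantics, and in \S\ref{s:calculi} the calculi. Threads, the runs of the tableau automaton, are described in \S\ref{s:threads}. The upper bounds are proved in \S\ref{s:upper} and the lower bounds in \S\ref{s:lower}. The short proofs are given as an example in \S\ref{s:example}, and \S\ref{s:discussion} discusses what remains open.

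\section{Path Structure Notation}\label{s:notation}

Formulae are given by $\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\nx\varphi\mid\varphi\until\varphi\mid\E\varphi$, with the usual abbreviations, including $\top$, $\ev$, $\alw$ and $\A$. A \emph{state formula} is a Boolean combination of propositions and formulae $\E\varphi$. A proposition counts as one symbol.

A \emph{structure} is a set of states with a serial edge relation and a valuation. Paths are infinite unless said otherwise. For a path $\pi=\pi_0\pi_1\dots$ we write $\pi^i$ for the suffix that starts at $\pi_i$.

\begin{definition}[Bundle]
A \emph{bundle} on a structure is a set $B$ of paths such that every state starts a path of $B$, and for every path $\pi$ we have $\pi\in B$ if, and only if, $\pi^1\in B$.
\end{definition}

Bundles are the suffix and fusion closed sets of paths of \cite{Eme83}. Every finite path extends to a bundle path. In a \emph{bundled structure} formulae are evaluated on bundle paths. Propositions are read at the first state, $\nx$ and the non-strict $\until$ have their linear-time meaning, and $\E\varphi$ holds on $\pi$ if $\varphi$ holds on some bundle path from $\pi_0$. The value of a state formula depends only on the first state.

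\begin{definition}[Validity]
The \emph{standard semantics} takes the bundle of all paths. A formula is \emph{valid} if it holds on all paths of all structures in this semantics. It is \emph{bundle-valid} if it holds on all bundle paths of all bundled structures.
\end{definition}

\begin{fact}[\cite{Kam68,GPSS80}]\label{f:kamp}
Every property of infinite words that is first-order definable from the order and finitely many unary predicates is defined, at the first position, by a formula built from these predicates with Boolean connectives, $\nx$ and $\until$.
\end{fact}

We apply this with state formulae as the predicates.

\section{Calculi with Auxiliary Propositions}\label{s:calculi}

\subsection{Language of rules}

\begin{definition}[Finite calculus]
A \emph{schema} is a formula that may contain metavariables of three sorts, ranging over formulae, state formulae and propositions. A \emph{schematic rule} has finitely many schemata, possibly none, as premises and one as conclusion. It is \emph{admissible} if every instance with valid premises has a valid conclusion. A \emph{finite calculus} is a finite set of admissible schematic rules.
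\end{definition}

\begin{fact}[\cite{Sti92}; see also \cite{Rey01}]\label{f:stirling}
There is a finite calculus, containing modus ponens and generalisation for $\alw$ and $\A$, that proves every bundle-valid formula.
\end{fact}

Let $\C_0$ be this calculus with the following valid axiom, for state formulae $y$:
\begin{equation}\tag{LC}
y\wedge\A\alw(y\imp\E\nx\ev y)\ \imp\ \E\alw\ev y .
\end{equation}

\begin{definition}[Definition rules]
Let $Q=\{q_1,\dots,q_k\}$ be a set of propositions not occurring in $\varphi$, and put
\[
\mathit{Init}=\bigwedge_i(q_i\eqv\iota_i),\qquad \mathit{Step}=\bigwedge_i(\nx q_i\eqv\theta_i).
\]
Here each $\iota_i$ is a $Q$-free state formula, and each $\theta_i$ is a Boolean combination of members of $Q$ and of $Q$-free formulae, called \emph{inputs}. Both rules infer $\varphi$ from $D\imp\varphi$, and are said to \emph{introduce} $k$ propositions.
\begin{itemize}
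\item In the \emph{$\A$-rule}, $D=\mathit{Init}\wedge\A\alw\mathit{Step}$, and every input has the form $\chi$ or $\nx\chi$ for a state formula $\chi$.
\item In the \emph{$\E$-rule}, $D=\mathit{Init}\wedge\A\alw\bigwedge_j\bigl(\E\alpha_j\imp\E(\alpha_j\wedge\alw\mathit{Step})\bigr)$ for finitely many $Q$-free formulae $\alpha_j$, and the inputs are unrestricted.
\end{itemize}
\end{definition}

\begin{definition}[Cost]
The \emph{cost} of a proof tree is the maximum, over its branches, of the total number of propositions introduced on the branch. A name that is introduced twice counts twice. A proof written as a sequence has the cost of its unfolding into a tree.
\end{definition}

In either presentation the number of symbols of a proof is at least its cost.

\subsection{Interpretation of definitions}\label{s:product}

Given a bundled structure $\M$ and a formula $D$ as above, we define $\M^D$. Its states are the pairs $(v,\nu)$ with $v$ a state of $\M$ and $\nu\subseteq Q$. The propositions of $Q$ are read from $\nu$ and the others from $v$. For the $\E$-rule, every edge $v\to v'$ gives all the edges $(v,\nu)\to(v',\nu')$. For the $\A$-rule, it gives those in which $\nu'$ is the value prescribed by $\mathit{Step}$, which is determined by $\nu$, $v$ and $v'$. The bundle consists of the paths that project to bundle paths of $\M$.

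Every path of $\M$ lifts from every state above its first state, so $Q$-free formulae keep their values. Moreover $D$ holds at $(v,\nu)$ when $\nu$ is the value prescribed by $\mathit{Init}$. For the $\E$-rule this is seen by lifting a path that satisfies $\alpha_j$ according to the recurrence $\mathit{Step}$. Hence, if $\varphi$ fails in $\M$, then $D\imp\varphi$ fails in $\M^D$. Taking the bundle of all paths shows that both rules preserve validity.

\subsection{Two families of valid formulae}\label{s:families}

Let $g=p\wedge e$ and $b_i=\neg e\until(e\wedge x_i)$, and put
\begin{align*}
\delta_n&=e\vee\textstyle\bigvee_{i\le n}\neg(x_i\eqv b_i),\\
\varphi_n&=g\wedge\A\alw\bigl(g\imp\E\nx(\delta_n\until g)\bigr)\ \imp\ \E\alw(\delta_n\until g).
\end{align*}
Read the values of $x_1,\dots,x_n$ as a letter of $\Sigma=\{0,1\}^n$, and call the states satisfying $e$ \emph{queries}. Away from queries, $\delta_n$ says that the current letter differs from that of the next query. Its value depends only on the path up to that query. The finite paths between $g$-states supplied by the antecedent can therefore be concatenated, and $\varphi_n$ is valid.

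Next, write $x_i'$ for $\nx\nx x_i$, and put
\begin{align*}
\mathit{inc}&=\nx e\wedge\nx\nx\neg e\wedge(x_1'\eqv\neg x_1)\wedge\textstyle\bigwedge_{i<n}\bigl(\neg(x_{i+1}'\eqv x_{i+1})\eqv(x_i\wedge\neg x_i')\bigr),\\
\psi_n&=\neg e\wedge\A\alw(\neg e\imp\E\,\mathit{inc})\ \imp\ \E\alw(\neg e\imp\mathit{inc}).
\end{align*}
The formula $\mathit{inc}$ says that the letter is incremented modulo $2^n$ in two steps. Concatenating such pairs of steps shows that $\psi_n$ is valid. Both formulae have length $O(n)$.

\section{Threads}\label{s:threads}

Fix a bundled structure and a non-empty finite set $\Phi$ closed under subformulae. A \emph{type} is any $t\subseteq\Phi$. We write $\hat t$ for the conjunction of the members of $t$ and the negations of the other members of $\Phi$. The type of a bundle path is the set of members of $\Phi$ true on it. The \emph{colour} $\col(v)$ is the set of types of bundle paths from $v$, and all other types are \emph{forbidden} at $v$. The colour determines the values at $v$ of the propositions and $\E$-formulae in $\Phi$.

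For a state $v$ and a type $t'$, define $t=\pre(v,t')$ by induction on formulae. Propositions and $\E$-formulae belong to $t$ if they hold at $v$, and the Boolean cases are as usual. Further, $\nx\alpha\in t$ iff $\alpha\in t'$, and $\alpha\until\beta\in t$ iff either $\beta\in t$, or $\alpha\in t$ and $\alpha\until\beta\in t'$. Let $\pend(t)=\{\alpha\until\beta\in t:\beta\notin t\}$.

\begin{definition}[Thread]
A \emph{thread} along a finite or infinite sequence of states $v_0v_1\dots$ is an equally long sequence of types with $t_i=\pre(v_i,t_{i+1})$. A finite thread $t_0\dots t_l$ is \emph{fulfilling} if $\Phi\cap\pend(t_0)\cap\dots\cap\pend(t_{l-1})=\emptyset$, which forces $l\geq1$. The \emph{true thread} of an infinite sequence is obtained by reading the propositions and $\E$-formulae from its states and evaluating the other operators on its suffixes.
\end{definition}

We use three properties of threads.
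\begin{itemize}
\item[(T1)] An infinite thread is the true thread if, and only if, it is a concatenation of fulfilling threads. The latter condition says that no $\until$-formula stays pending forever, so this is the usual induction on formulae.
\item[(T2)] If $v\to v'$ and $\pre(v,t')$ is forbidden at $v$, then $t'$ is forbidden at $v'$. Indeed, a bundle path from $v'$ can be prefixed by $v$.
\item[(T3)] A finite thread is determined by its last type $t_l$. For fixed $t_l$, the statement $\alpha\in t_i$ is first-order in the positions $i$ and $l$, by induction on $\alpha$.
\end{itemize}
By (T3) and Fact~\ref{f:kamp}, we can express by a state formula that there is a finite path, ending in a state that satisfies a given state formula, whose threads have prescribed first types, last types and intersections of pending sets. As finite paths extend to bundle paths, one formula works in all bundled structures.

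\section{From Valid Formulae to Proofs}\label{s:upper}

\begin{theorem}\label{th:upper}
Every valid formula with $n$ subformulae has a proof of cost at most $4^n$ in $\C_0$ with the $\A$-rule, and a proof of cost at most $2n+1$ in $\C_0$ with both definition rules.
\end{theorem}

Fix a valid $\varphi$, and let $\Phi$ be its set of subformulae. Let $Z=(Z_t)_{t\subseteq\Phi}$ be any family of state formulae. Let $N_t$ be a state formula saying that some finite path from the current state carries a fulfilling thread from $t$ to a type $t'$ such that $Z_{t'}$ holds at its last state. The \emph{limit formulae} of $Z$ are, for $t_0\subseteq\Phi$,
\begin{equation}\label{e:limit}
Z_{t_0}\wedge\A\alw\bigwedge_t(Z_t\imp N_t)\ \imp\ \E\,\hat t_0 .
\end{equation}
We first prove each limit formula at the stated cost, and then show that finitely many of them suffice to derive $\varphi$.

\subsection{Deriving the limit formulae}

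\begin{lemma}\label{l:derive}
Over $\C_0$, every limit formula has a proof of cost $4^n$ with the $\A$-rule, and a proof of cost $2n+1$ with both rules.
\end{lemma}

\begin{proof}
A \emph{token} is a pair $(t,F)$ of subsets of $\Phi$. Fix an order on the $4^n$ tokens. A token is a \emph{hit} at $v$ if $F=\emptyset$ and $Z_t$ holds at $v$. A \emph{move} along an edge from $v$ leads from $(t,F)$ to any token $(t',F^+\cap\pend(t))$ with $t=\pre(v,t')$. Here $F^+=\Phi$ if $(t,F)$ is a hit at $v$, and $F^+=F$ otherwise.

Consider a bundled structure whose states are all reachable from a root that satisfies the antecedent of (\ref{e:limit}). The token $(t_0,\emptyset)$ is a hit at the root, and we have:
\begin{itemize}
\item[(a)] From every hit, a non-empty sequence of moves along some path leads to a hit. To find it, follow the thread given by $N_t$ until a hit first occurs.
\item[(b)] If a bundle path from the root carries a sequence of moves from $(t_0,\emptyset)$ with infinitely many hits, then it satisfies $\hat t_0$. This is (T1).
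\end{itemize}
In each case below we give definitions and a state formula $y$ such that, in every bundled structure, the definitions and (LC) for $y$ together imply (\ref{e:limit}). This implication is provable by Fact~\ref{f:stirling}. Modus ponens then removes (LC), and the definition rules remove the definitions.

\medskip\noindent(I) \emph{The $\A$-rule alone.} Introduce one proposition for each token, so that each state carries a set of tokens. Initially this is $\{(t_0,\emptyset)\}$. To obtain the next set, first replace the current set by its least hit if it contains a hit, and then take all moves. Let $y$ say that the set contains a hit.

The root satisfies $y$. From a $y$-state, follow the path that (a) gives for its least hit. The corresponding tokens stay in the sets until a $y$-state is met, so one is met. Now (LC) gives a bundle path with infinitely many $y$-states. The least hits at consecutive $y$-states are joined by moves, so (b) applies.

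\medskip\noindent(II) \emph{Both rules.} By the $\E$-rule introduce $2n$ propositions that code one token, initially $(t_0,\emptyset)$. For each token $c$, let $\alpha_c$ say that the current path carries a non-empty sequence of moves from $c$ to a hit, with no hit in between. Let $\mathit{Step}$ prescribe the following: if the code is $c$ and $\alpha_c$ holds, then the next code is the least token that comes second in a shortest such sequence. Otherwise it prescribes a fixed token. For each $c$ these are first-order conditions on the path, by (T3). So Fact~\ref{f:kamp} provides $\alpha_c$ and the inputs, free of the new propositions.

Above this, introduce by the $\A$-rule one proposition $o$. It is true initially, and it is true at the next state iff it is true now and the two codes form a move. Let $y$ say that $o$ holds and the code is a hit.

The root satisfies $y$. At a $y$-state with code $c$ we have $\E\alpha_c$ by (a), and hence $\E(\alpha_c\wedge\alw\mathit{Step})$. On a witnessing path the codes make moves, and the length of a shortest sequence falls by one at each step until a hit is reached. That state satisfies $y$. Now (LC) gives a bundle path with infinitely many $y$-states. On it $o$ is never false, so its codes form a sequence of moves, and (b) applies.
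\end{proof}

\subsection{Correctness}

Limit formulae speak about single threads. The next lemma shows that they also control sets of threads, which is why no determinisation has to appear in a proof.

Let $S$ be a non-empty set of types forbidden at $v$. A \emph{passage} from $(v,S)$ to $(v',S')$ is a finite path from $v$ to $v'$ such that all its threads starting in $S$ are fulfilling, and $S'$ is the set of their last types and is non-empty. By (T2) the members of $S'$ are forbidden at $v'$. For a finite set $\Delta$ of state formulae, a \emph{$\Delta$-class} is an equivalence class of states under agreement on $\Delta$.

\begin{lemma}\label{l:number}
Let $\Delta$ be a finite set of state formulae containing every $\E\hat t$. There is a finite set of limit formulae such that the following holds in every bundled structure where they are true at all states. The pairs $(V,S)$, with $V$ a $\Delta$-class and $S$ a non-empty set of types forbidden in $V$, can be numbered $1,2,\dots$ so that each pair has a state $v\in V$ for which all passages from $(v,S)$ lead to pairs with smaller numbers.
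\end{lemma}

\begin{proof}
It suffices to show that every non-empty set $X$ of pairs contains a pair $(V,S)$ with a state $v\in V$ such that no passage from $(v,S)$ leads into $X$. We can then give this pair the next number, remove it and repeat.

Suppose that $X$ is a counterexample, and write $(v,S)\in X$ when the pair formed by the class of $v$ and $S$ is in $X$. A passage from $(v,S)$ to $(v',S')$ induces a map $h:S'\to S$ that sends the last type of a thread to its first type. Call $|h(S')|$ its \emph{rank}. Passages compose, and so do their maps. Let $k(v,S)$ be the least rank of a passage from $(v,S)$ into $X$, and let $k\geq1$ be the largest value of $k(v,S)$ on $X$.

Let $Z_t$ say of $v$ that, for some $S$, we have $(v,S)\in X$ and $k(v,S)=k$, and $t$ lies in the image of a passage of rank $k$ from $(v,S)$ into $X$. By \S\ref{s:threads} this is a state formula. It depends only on $t$, $k$ and the description of $X$ by truth values of $\Delta$. So finitely many families $Z$ arise over all structures, and we take all their limit formulae.

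Let $Z_t$ hold at $v$, witnessed by a passage to $(v',S')$ with map $h$. Take a passage of least rank from $(v',S')$ into $X$, with map $h':S''\to S'$. Then
\[
k\ \le\ |h(h'(S''))|\ \le\ |h'(S'')|\ =\ k(v',S')\ \le\ k .
\]
Hence $k(v',S')=k$ and $h(h'(S''))=h(S')$. So $t=h(t')$ for some $t'\in h'(S'')$, and $Z_{t'}$ holds at $v'$. This shows that $Z_t\imp N_t$ holds everywhere. By (\ref{e:limit}), so does $Z_t\imp\E\hat t$. But some $Z_t$ holds somewhere, and $t$ is forbidden wherever $Z_t$ holds, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We find a finite conjunction $\Lambda$ of limit formulae such that $\A\alw\Lambda\imp\varphi$ is bundle-valid. The theorem then follows from Lemma~\ref{l:derive} and Fact~\ref{f:stirling}, because the limit formulae are proved on separate branches.

\medskip\noindent\emph{STEP 1: the choice of $\Lambda$.} A \emph{marking} is a set $T$ of tokens. Along an edge from $v$ it evolves to
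\[
T\cdot v=\{(t',F\cap\pend(t)) : (t,F)\in T,\ t=\pre(v,t')\}.
\]
It is \emph{ripe} if it is non-empty and all its second components are empty. To \emph{reset} it is to replace these components by $\Phi$. Let $d$ be the number of markings.

Let $\Delta_1$ consist of the formulae $\E\hat t$. Obtain $\Delta_{j+1}$ from $\Delta_j$ by adding, for all markings $T,T'$ and each truth assignment to $\Delta_j$, a formula saying that some finite path turns $T$ into $T'$ and ends in a state with that assignment. Paths with no edge are allowed here. Let $\Lambda$ collect the limit formulae that Lemma~\ref{l:number} gives for $\Delta_1,\dots,\Delta_d$.

Suppose that $\A\alw\Lambda\imp\varphi$ is not bundle-valid. Restricting to reachable states, we get a bundled structure $\M$ in which $\Lambda$ holds everywhere and $\varphi$ fails on some bundle path. We shall refute $\varphi$ in the standard semantics.

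\medskip\noindent\emph{STEP 2: potentials.} Number the pairs for each $\Delta_j$ by Lemma~\ref{l:number}. Let all types in $T$ be forbidden at $v$. Consider the finite paths from $v$ that turn $T$ into a ripe marking $T'$. Each gives a pair, formed by the $\Delta_j$-class of its last state and the set of types in $T'$. Let $r_j(v,T)$ be the largest number of such a pair, or $0$ if there is none. Then:
\begin{itemize}
\item[(P1)] $r_j(v',T\cdot v)\le r_j(v,T)$ whenever $v\to v'$;
\item[(P2)] $r_j(v,T)$ depends only on $T$ and the $\Delta_{j+1}$-class of $v$;
\item[(P3)] if $T$ is ripe and $\tilde T$ is its reset, then $r_j(\tilde v,\tilde T)<r_j(v,T)$ for some $\tilde v$ in the $\Delta_j$-class of $v$.
\end{itemize}
The first two are immediate. For (P3), the path with no edge shows that $r_j(v,T)$ is at least the number of the pair given by $v$ and $T$. Let $\tilde v$ be the state that Lemma~\ref{l:number} provides for this pair. The paths that ripen $\tilde T$ are passages, so they lead to smaller numbers.

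\medskip\noindent\emph{STEP 3: the tree.} Each node is labelled by a bundle path $\pi$ of $\M$ and a list of markings. Its \emph{state} is $v=\pi_0$, from which it takes its valuation. The root has a path refuting $\varphi$ and the empty list. Each node has a \emph{straight} child, labelled by $\pi^1$ and the list with every $T$ replaced by $T\cdot v$.

It also has \emph{jump} children. To form them, reset all ripe entries of the list, and append $\{(t,\Phi)\}$ for each $t$ forbidden at $v$. Then delete the empty entries and those equal to an earlier entry. This leaves a list $T_1,\dots,T_l$ with $l\le d$. Among the states with the colour of $v$, choose $v^*$ so that
\[
\bigl(r_1(v^*,T_1),\dots,r_l(v^*,T_l)\bigr)
\]
is lexicographically least. For each $t\in\col(v)$ choose a bundle path $\lambda$ of type $t$ from $v^*$, and add a child labelled by $\lambda^1$ and $T_1\cdot v,\dots,T_l\cdot v$.

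Since $\pre(v,\cdot)=\pre(v^*,\cdot)$, property (T2) holds along all edges of the tree. In particular, all types in the list of a node are forbidden at its state.

\medskip\noindent\emph{STEP 4: no path has a forbidden type.} Let $t_0t_1\dots$ be the true thread of the sequence of states on a path of the tree. Suppose that $t_0$ is forbidden. Then every $t_i$ is forbidden. So the path makes infinitely many jumps, as otherwise it would eventually follow a bundle path of $\M$.

Two infinite threads that agree at a position agree at all earlier positions. Hence there are at most $2^n$ infinite threads, and from some position on they are pairwise different. Take a later position $i$ from which the path jumps. The true thread is then the only infinite thread with type $t_i$ at position $i$. By K\"onig's lemma, for each $i'>i$ all sufficiently long threads starting from $t_i$ at position $i$ agree with the true thread up to $i'$.

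Follow the entry $\{(t_i,\Phi)\}$ appended at this jump, passing to the earlier equal entry whenever it is deleted as a duplicate. It never becomes empty, since it always contains the current true type. By (T1) and the previous paragraph, after its creation and after each reset it eventually becomes ripe, and stays so until the next jump. So it is ripe at infinitely many jumps. Its place in the list never increases, and so is eventually a constant $j$. From then on none of the first $j$ entries is deleted.

From that point, consider at each node the vector $(r_1(v,T_1),\dots,r_j(v,T_j))$ given by its state and its first $j$ entries. It does not increase on a straight edge, by (P1). If none of these entries is ripe, it does not increase lexicographically on a jump, by (P1) and because $v$ is a candidate for $v^*$. If $T_a$ is the first ripe entry and $a\le j$, then the state $\tilde v$ of (P3) is a candidate. By (P2) it keeps the first $a-1$ coordinates, and it lowers the $a$-th, so the vector strictly decreases. This happens infinitely often, which is impossible in the lexicographic order on $\mathbb N^j$.

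\medskip\noindent\emph{STEP 5: truth.} At a node with state $v$, the first types of the true threads of paths from the node form exactly $\col(v)$. One inclusion is Step 4. For the other, take the appropriate jump and then go straight forever. By induction on formulae, each $\E$-formula in $\Phi$ therefore has, in the standard semantics of the tree, the value that it has at $v$ in $\M$. So the straight path from the root refutes $\varphi$, contrary to its validity.
\end{proof}

\section{From Proofs to Countermodels}\label{s:lower}

Fix a finite calculus $\C$ whose rules have at most $r$ distinct subschemata each, and put $C=2^{2^r}$. Given a proof of small cost, we shall refute its conclusion in a bundled structure and then follow refuted lines upwards without end. Let $P$ be the set of propositions in the proof.

\subsection{Passing through a rule}

An admissible rule need not preserve truth in a single structure, so we work with a class of structures.

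\begin{definition}[$\K$-validity]
A \emph{test structure} $\K$ is a finite bundled structure whose bundle is first-order definable as a set of sequences of states. A \emph{$\K$-model} is a structure with a set $U$ of states closed under successors and a map $f$ from $U$ to $\K$. The map preserves the propositions in $P$ and sends the successors of each $u\in U$ onto the successors of $f(u)$. The bundle of the model consists of the paths that never enter $U$ and those whose part in $U$ is mapped into the bundle of $\K$. A formula over $P$ is \emph{$\K$-valid} if it holds on all bundle paths of all $\K$-models.
\end{definition}

The map $f$ preserves the truth of formulae over $P$, and $\K$ is itself a $\K$-model.

\begin{lemma}\label{l:def}
If a definition rule infers $\varphi$ from $D\imp\varphi$, and $\varphi$ is not $\K$-valid, then $D\imp\varphi$ is not $\K^D$-valid.
\end{lemma}

\begin{proof}
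If $\M$ is a $\K$-model, then $\M^D$ with $U\times2^Q$ and $f\times\mathrm{id}$ is a model of the test structure $\K^D$. Now apply \S\ref{s:product}.
\end{proof}

Next consider the instance of a rule of $\C$ given by a substitution $\sigma$. For a bundle path $\pi$, let $\tp(\pi)$ be the set of subschemata $\chi$ of the rule such that $\sigma\chi$ holds on $\pi$. The \emph{rule colour} of a state is the set of values of $\tp$ on bundle paths from it. There are at most $C$ rule colours, however large the instance is.

\begin{definition}[Repair]
A \emph{repair} of $\K$ for this instance consists of the following data.
\begin{itemize}
\item A set of states, called \emph{checkpoints}.
\item A finite set of finite paths, called \emph{segments}, in which exactly the first and last states are checkpoints.
\item For each segment a \emph{twin}: a path with the same length, end states and sequence of rule colours.
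\end{itemize}
We require that every path outside the bundle becomes a bundle path when all occurrences of segments are simultaneously replaced by their twins.
\end{definition}

Different occurrences have disjoint interiors, so the replacement is well defined.

\begin{lemma}\label{l:rule}
If $\K$ has a repair for an instance of an admissible rule, and the premises of the instance are $\K$-valid, then so is its conclusion.
\end{lemma}

\begin{proof}
We construct a substitution $\tau$ that imitates $\sigma$ in the standard semantics.

\medskip\noindent\emph{STEP 1: names.} Let $l\geq1$ bound the number of states in a segment. Take a fresh proposition, called a \emph{name}, for each path $w$ of $\K$ with between $1$ and $l$ states. The successors of $w$ are obtained by extending it along an edge and keeping at most the last $l$ states. A formula $\kappa$ of the form $\A\alw(\dots)$ says that every reachable state has exactly one name $w$, agrees on $P$ with the last state of $w$, and has as the names of its successors exactly the successors of $w$.

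Every structure is now a $\K$-model in a canonical way: $U$ is the set where $\kappa$ holds in the standard semantics, and $f$ gives the last state of the name. Conversely, a formula over $P$ that fails in some $\K$-model fails in a canonical one. To see this, unwind the model into a tree. Name each node in $U$ by the images of the last at most $l$ nodes of $U$ on the branch leading to it, and give no name to the other nodes.

From now on we work in an arbitrary structure with its canonical bundle. By Fact~\ref{f:kamp} this bundle is defined by a fixed formula $\beta$. Let $\xi^\beta$ be the result of replacing each $\E\eta$ in $\xi$ by $\E(\beta\wedge\eta)$, recursively. For a state formula $\xi$, the standard value of $\xi^\beta$ is the bundled value of $\xi$.

\medskip\noindent\emph{STEP 2: extending $\tp$ to all paths.} Let $\pi$ be a path outside the bundle, so that it enters $U$.

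Suppose first that $\pi_0\in U$. Take the path of $\K$ formed by the name of $\pi_0$ followed by $f(\pi_1)f(\pi_2)\dots$. Replace its segments by their twins, and drop the positions before that of $f(\pi_0)$. The result $\rep(\pi)$ is a bundle path of $\K$, and we put $\tp(\pi)=\tp(\rep(\pi))$. A name is long enough to show the beginning of any segment whose interior contains the current position. Hence $\rep(\pi^1)=\rep(\pi)^1$.

Suppose next that $\pi$ first enters $U$ at position $i>0$. Twins preserve rule colours, so $\tp(\pi^i)$ belongs to the rule colour of $f(\pi_i)$. Choose a bundle path $\lambda$ of $\K$ from $f(\pi_i)$ with $\tp(\lambda)=\tp(\pi^i)$, depending only on this state and this value. Let $\tp(\pi)$ be the value of $\tp$ on the bundle path formed by $\pi_0\dots\pi_{i-1}$ and a lift of $\lambda$ from $\pi_i$.

For every path $\pi$ we now have:
\begin{itemize}
\item[(i)] $\tp(\pi)$ belongs to the rule colour of $\pi_0$;
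\item[(ii)] membership in $\tp(\pi^0),\tp(\pi^1),\dots$ obeys the semantic clauses for $\nx$ and $\until$.
\end{itemize}
For a path in $U$, (ii) holds because the sequence is that of a bundle path. For a path entering $U$ at position $i$, it holds from $i$ on. It extends backwards because the one-step laws for $\nx$ and $\until$ hold at the earlier positions.

\medskip\noindent\emph{STEP 3: definability.} The condition $\chi\in\tp(\pi)$ is first-order over the following predicates: $\kappa$, the names, and $\xi^\beta$ for the state subformulae $\xi$ of the instance. The distinction between the three kinds of path is first-order, and on bundle paths the claim is clear. On the other paths in $U$, the $j$-th state of $\rep(\pi)$ is determined by the names at positions $j,\dots,j+l$. In the remaining case there are finitely many choices of $\lambda$, selected by a first-order condition, and for each of them we apply (T3) to the prefix. These definitions do not depend on the structure.

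By Fact~\ref{f:kamp}, for each formula metavariable $x$ there is a formula $\tau x$ expressing $x\in\tp(\pi)$. For the other two sorts put $\tau x=(\sigma x)^\beta$, which has the right sort.

\medskip\noindent\emph{STEP 4: admissibility.} By induction on subschemata $\chi$, a path $\pi$ satisfies $\tau\chi$ in the standard semantics iff $\chi\in\tp(\pi)$. Formula metavariables are covered by Step 3, and the temporal operators by (ii). Propositions, the other metavariables and the Boolean cases follow from (i). So does the case of $\E$, since by (i) the paths from a state and the bundle paths from it give the same values of $\tp$.

By (i) and Step 1 it follows that $\tau\chi$ is valid iff $\sigma\chi$ is $\K$-valid. The lemma is therefore the admissibility of the rule, applied to $\tau$.
\end{proof}

\subsection{The linear bound}

\begin{theorem}\label{th:linear}
For every finite calculus $\C$, with $C$ as above, every proof of $\psi_n$ in $\C$ with both definition rules has cost at least $(n-\log_2C)/2$.
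\end{theorem}

\begin{proof}
Let $\K_0$ have one state for each letter of $\Sigma$ and one further state $\#$, which alone satisfies $e$. There are edges in both directions between $\#$ and each letter. The bundle consists of the paths on which some letter occurs only finitely often. The formula $\psi_n$ fails at the letter states, so it is not $\K_0$-valid.

Suppose that a proof has cost $m$ with $4^mC<2^n$. Move upwards from its conclusion, keeping a test structure $\K$ for which the current line is not $\K$-valid. At a definition rule use Lemma~\ref{l:def}. Thus the states of $\K$ are always pairs $(s,\mu)$, where $s$ is a state of $\K_0$ and $\mu$ takes at most $2^m$ values, and the bundle is lifted from $\K_0$.

At a schematic rule, let the checkpoints be the states $(\#,\mu)$, and let the segments be all paths $(\#,\mu)(a,\mu')(\#,\mu'')$. Group the segments by $\mu$, $\mu''$ and the rule colour of the middle state, and use one member of each group as the twin of all. There are fewer than $2^n$ groups, so some letter occurs in no twin. This is therefore a repair, and by Lemma~\ref{l:rule} some premise is not $\K$-valid. We can thus move upwards forever in a finite proof, a contradiction.
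\end{proof}

\subsection{The exponential bound}

A deterministic memory needs exponentially many bits to check $\delta_n$, since it must remember a set of letters until the query arrives. However, the inputs of a definition are arbitrary state formulae, and these can look ahead. We therefore need a structure with a long region in which looking ahead reveals nothing.

\begin{theorem}\label{th:exp}
For every finite calculus $\C$, with $C$ as above, every proof of $\varphi_n$ in $\C$ with the $\A$-rule has cost at least $\lfloor2^n/(2C)\rfloor-n$.
\end{theorem}

\begin{proof}
Put $k=\lfloor2^n/(2C)\rfloor$, and suppose that a proof has cost $m$ with $m+n<k$. Let $\Phi$ be the set of all subformulae of its lines. Types are taken with respect to this $\Phi$.

\medskip\noindent\emph{STEP 1: the structure.} A \emph{label} is a plain letter $a\in\Sigma$ or a query letter $\bar a$. It fixes the values of $x_1,\dots,x_n$ and $e$. A \emph{block} is a word $u\bar a$ with $u\in\Sigma^k$, and it is \emph{correct} if $a$ does not occur in $u$. Put $R=2^{n+m+1}$, and let $w$ be the concatenation of all sequences of $R$ correct blocks. Every label occurs in $w$. Let $u_1\bar a_1\dots u_L\bar a_L$ be a power of $w$, with an exponent to be fixed in Step 3.

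The structure $\K_0$ has states $c_0,\dots,c_L$. The state $c_j$ has \emph{level} $j(k+1)$ and label $\bar a_j$, where $a_0$ is arbitrary. For each $j\geq1$ and each $u\in\Sigma^k$ that either equals $u_j$ or contains $a_j$, a chain of $k$ new states labelled by $u$ leads from $c_{j-1}$ to $c_j$. Each edge of a chain \emph{climbs} one level. The only edge from $c_L$ goes to $c_0$. Every other state, say of level $\ell$, also has \emph{falling} edges to all states of level at most $\ell-|w|$. The proposition $p$ holds only at $c_L$, and all remaining propositions are false.

The bundle consists of the paths that do not satisfy $\alw\ev p\wedge\ev\alw\delta_n$. Every state starts such a path, because incorrect blocks are always available. At $c_L$ the antecedent of $\varphi_n$ holds, as we may climb through the correct blocks, while the consequent fails. So $\varphi_n$ is not $\K_0$-valid.

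We need one further property.
\begin{itemize}
\item[($*$)] For each copy of $w$, every path outside the bundle infinitely often climbs through the whole copy without a fall, reading exactly $w$.
\end{itemize}
Indeed, such a path goes from $c_0$ to $c_L$ infinitely often. Let the copy end at level $\ell$, and consider the first arrival at that level in one such round. Every earlier fall in the round landed below level $\ell-|w|$, so the last $|w|$ edges climb. In late rounds $\delta_n$ holds throughout, so the blocks read are correct and hence are those of $w$.

\medskip\noindent\emph{STEP 2: uniform intervals.} We move upwards in the proof as in Theorem~\ref{th:linear}. Only the $\A$-rule extends the structure. So the current $\K$ has states $(s,\mu)$, with at most $2^m$ values of $\mu$, and edges
\[
(s,\mu)\to(s',\upd(s,\mu,s'))\qquad\text{for } s\to s' \text{ in }\K_0 .
\]
We regard $\upd$ as defined for all $s,s'$, by evaluating the inputs of the successive definitions at the two states. The \emph{configuration} of $(s,\mu)$ consists of the label of $s$ and $\mu$. There are at most $R$ configurations.

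Call an interval $J$ of levels below the top \emph{uniform} if, whenever $s$ and $\tilde s$ have levels in $J$ and equal labels, the states $(s,\mu)$ and $(\tilde s,\mu)$ have equal valuations, and
\[
\upd(s,\mu,s')=\upd(\tilde s,\mu,s'),\qquad \upd(s',\mu,s)=\upd(s',\mu,\tilde s)
\]
for all $\mu$ and $s'$. In $\K_0$ the interval of all levels below the top is uniform.

Put $H=R\cdot2^{|\Phi|}$. We claim that a uniform interval $J$ with at least $(H+1)(l+|w|+1)$ levels has a subinterval with $l$ levels on which the set of types of bundle paths from a state depends only on its configuration.

For a configuration $z$ occurring in $J$, the value $\upd(z,s')$ is well defined. Let $T_z(\ell)$ be the set of types of bundle paths from the states $(s',\upd(z,s'))$ with $s'$ of level at most $\ell$. These sets grow with $\ell$, and their sizes sum to at most $H$. So they are all constant on some $l+|w|+1$ consecutive levels of $J$. Discard the first $|w|$ of these levels and the last one.

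Let $(s,\mu)$ have configuration $z$ and a remaining level $\ell$. The successors of $s$ include all states of level at most $\ell-|w|$, and have level at most $\ell+1$. Hence the set of types of $\pi^1$, for bundle paths $\pi$ from $(s,\mu)$, lies between $T_z(\ell-|w|)$ and $T_z(\ell+1)$. It is thus the constant value of $T_z$. By induction on formulae, the type of $\pi$ is determined by this set, the valuation of $(s,\mu)$ and the type of $\pi^1$. The claim follows.

\medskip\noindent\emph{STEP 3: definitions.} At each line on our way up, we shrink the current uniform interval by the claim. The numbers $H$ and $|w|$ do not depend on the exponent in Step 1, and the proof has finite height. We fix the exponent so large that the interval always retains a whole copy of $w$, including the state before it.

Suppose that the line comes from the $\A$-rule. The state formulae in its inputs belong to $\Phi$, so on the shrunken interval their values depend only on the configuration. This interval is therefore uniform in $\K^D$, and we continue by Lemma~\ref{l:def}.

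\medskip\noindent\emph{STEP 4: schematic rules.} Suppose that the line comes from a rule of $\C$. On the shrunken interval $J$ the rule colour is a function of the configuration. The next configuration is a function of the current one and the next label. We thus have a deterministic machine whose states are the configurations, which reads labels and outputs rule colours.

Call a correct block $u\bar a$ \emph{confusable} from a configuration $z$ if some $u'\in\Sigma^k$ containing $a$, read from $z$, gives the same outputs and the same final configuration as $u$. Such a block exists for every $z$. To see this, list each $k$-element subset of $\Sigma$ in increasing order. The number of these words is
\[
\binom{2^n}{k}\ \geq\ (2^n/k)^k\ \geq\ (2C)^k\ >\ C^k\,2^{n+m}.
\]
So two of them, $u$ and $u'$, give the same outputs and final configuration, and we take a letter $a$ that occurs in $u'$ but not in $u$.

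Enumerate the configurations as $z_1,z_2,\dots$. Choose the $i$-th block of a sequence to be confusable from the configuration that the first $i-1$ blocks produce from $z_i$. This sequence has at most $R$ blocks, so it occurs in $w$. Consequently, from whichever configuration the machine reads $w$, it meets some block in a configuration from which that block is confusable.

Let the checkpoints be the states $(c_j,\mu)$. Let the segments be the climbing paths within $J$ from one checkpoint to the next that read a correct block confusable from the initial configuration. The twin of a segment starts at the same state and follows the chain labelled by the corresponding $u'$. This chain exists by Step 1. The twin has the same rule colours, and by uniformity it ends in the same state.

By ($*$), every path outside the bundle contains infinitely many occurrences of segments. After replacement it contains infinitely many incorrect blocks, so it is a bundle path. We have a repair, and Lemma~\ref{l:rule} gives a premise that is not $\K$-valid. Again we can move upwards forever, a contradiction.
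\end{proof}

\section{Example}\label{s:example}

We illustrate the two rules by giving short proofs of the formulae $\varphi_n$. The $\E$-rule predicts the next query, and the $\A$-rule checks the prediction.

\begin{theorem}\label{th:size}
There is a finite calculus $\C_1\supseteq\C_0$ such that, in every finite calculus containing it, $\varphi_n$ has a proof with $O(n^2)$ symbols using both definition rules, whereas every proof with the $\A$-rule alone has $\Omega(2^n)$ symbols.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:exp}. For the upper bound take fresh propositions $q_1,\dots,q_n,o$. With $j$ ranging over $1,\dots,i$, put
\begin{align*}
Y_i&=\textstyle\bigwedge_j(q_j\eqv b_j), & I_i&=\textstyle\bigwedge_j(q_j\eqv x_j),\\
S_i&=\textstyle\bigwedge_j(\nx q_j\eqv\nx b_j), & d_i&=e\vee\textstyle\bigvee_j\neg(x_j\eqv q_j),\\
W_i&=\textstyle\bigwedge_j\bigl(q_j\eqv((e\wedge x_j)\vee(\neg e\wedge\nx q_j))\bigr).
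\end{align*}
Let $F_i$ be the conjunction of the six formulae
\[
\begin{array}{lll}
e\imp\delta_i, & Y_i\imp(\delta_i\eqv d_i), & S_i\eqv\nx Y_i,\\[2pt]
e\imp(Y_i\eqv I_i),\quad & Y_i\wedge\nx Y_i\imp W_i,\quad & \alw W_i\wedge\alw\ev e\imp\alw Y_i .
\end{array}
\]
We add three rules to $\C_0$. The first is the valid axiom $F_0$. The second infers $F_{i+1}$ from $F_i$, with metavariables in place of $Y_i,I_i,S_i,d_i,W_i,\delta_i,x_{i+1}$ and $q_{i+1}$. It is admissible conjunct by conjunct. For the last conjunct, note that on a path with infinitely many queries $b_j$ is the only solution of the recurrence in $W_i$.

The third rule infers $D_{\A}\imp(D_{\E}\imp\varphi_n)$ from $F_n$, where $\alpha=\nx(\delta_n\until g)$ and
\begin{align*}
D_{\E}&=I_n\wedge\A\alw\bigl(\E\alpha\imp\E(\alpha\wedge\alw S_n)\bigr),\\
D_{\A}&=(o\eqv\top)\wedge\A\alw\bigl(\nx o\eqv(o\wedge W_n\wedge d_n)\bigr).
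\end{align*}
Again the six indexed formulae are replaced by metavariables, that for $I_n$ being of the state sort.

To check admissibility, assume that $F_n$ is valid and that a state satisfies $D_{\A}$, $D_{\E}$ and the antecedent of $\varphi_n$. It then satisfies $y=o\wedge g\wedge I_n$. Every reachable $y$-state starts a path satisfying $\alpha\wedge\alw S_n$. By $F_n$, the formulae $Y_n$ and $W_n$ hold all along this path, and $d_n$ holds until its next $g$-state. So that state satisfies $y$. By limit closure some path has infinitely many $y$-states. On it $W_n\wedge d_n$ always holds, by $D_{\A}$. Hence so do $Y_n$ and $\delta_n$, and the path satisfies $\alw(\delta_n\until g)$.

The proof of $\varphi_n$ derives $F_0,\dots,F_n$ and then applies the third rule, the $\A$-rule and the $\E$-rule. It has $n+4$ lines, each of length $O(n)$.
\end{proof}

\section{Discussion}\label{s:discussion}

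For every finite calculus containing $\C_0$, the worst-case cost of proving a valid CTL$^*$ formula of length at most $n$ is $2^{\Theta(n)}$ with the $\A$-rule and $\Theta(n)$ with both rules. The distinction between step clauses on all paths and on selected paths, which {\sf BNF} makes in its syntax, thus accounts for an exponential difference in cost. By Theorem~\ref{th:size} it can also make an exponential difference in size.

The results have three limits. Cost counts introductions, so the lower bounds do not concern the number of distinct names when a branch may redefine a name. They cover schematic rules and the definition rules stated, and not arbitrary rules with side conditions. Finally, Theorem~\ref{th:upper} controls cost only. The sets $\Delta_j$ in its proof grow very fast, and we claim no elementary bound on the size of the resulting proofs.

It remains to be seen whether linear cost can be achieved together with elementary size, and what the corresponding costs are for ECTL$^+$. Another question is whether the construction of Lemma~\ref{l:derive}, which needs one token and one checking proposition at a time, can be combined with loop search to give a clausal resolution method for CTL$^*$.

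\begin{thebibliography}{99}
\bibitem{AL91} M.~Abadi and L.~Lamport. The existence of refinement mappings. \emph{Theoretical Computer Science} 82(2), 1991.
\bibitem{ALM23} B.~Afshari, G.~E. Leigh and G.~Men\'endez Turata. A cyclic proof system for full computation tree logic. \emph{CSL}, 2023.
\bibitem{Bol22} A.~Bolotov. On the expressive power of the normal form for branching-time temporal logics. arXiv:2204.06736, 2022.
\bibitem{BF99} A.~Bolotov and M.~Fisher. A clausal resolution method for CTL branching-time temporal logic. \emph{Journal of Experimental and Theoretical Artificial Intelligence} 11(1), 1999.
\bibitem{CL07} A.~Carayol and C.~L\"oding. MSO on the infinite binary tree: choice and order. \emph{CSL}, 2007.
\bibitem{Eme83} E.~A. Emerson. Alternative semantics for temporal logics. \emph{Theoretical Computer Science} 26, 1983.
\bibitem{FLL13} O.~Friedmann, M.~Lange and M.~Latte. Satisfiability games for branching-time logics. arXiv:1308.5165, 2013.
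\bibitem{GPSS80} D.~Gabbay, A.~Pnueli, S.~Shelah and J.~Stavi. On the temporal analysis of fairness. \emph{POPL}, 1980.
\bibitem{GS83} Y.~Gurevich and S.~Shelah. Rabin's uniformization problem. \emph{Journal of Symbolic Logic} 48(4), 1983.
\bibitem{Kam68} H.~Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, UCLA, 1968.
\bibitem{KV05} O.~Kupferman and M.~Y. Vardi. From linear time to branching time. \emph{ACM Transactions on Computational Logic} 6(2), 2005.
\bibitem{LL12} M.~Latte and M.~Lange. Branching time? Pruning time! \emph{IJCAR}, 2012.
\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science} 32, 1984.
\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3(3), 2007.
\bibitem{Rey01} M.~Reynolds. An axiomatization of full computation tree logic. \emph{Journal of Symbolic Logic} 66(3):1011--1057, 2001.
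\bibitem{Saf88} S.~Safra. On the complexity of $\omega$-automata. \emph{FOCS}, 1988.
\bibitem{Sti92} C.~Stirling. Modal and temporal logics. In \emph{Handbook of Logic in Computer Science}, vol.~2. Oxford University Press, 1992.
\bibitem{VS85} M.~Y. Vardi and L.~Stockmeyer. Improved upper and lower bounds for modal logics of programs. \emph{STOC}, 1985.
\bibitem{VW94} M.~Y. Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Information and Computation} 115(1), 1994.
\end{thebibliography}

\end{document}
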